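# Optimal Stability of Random Matrix Families: A Sharp Threshold and Large Jordan Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest real part of the eigenvalues over the family $A_0+z_1A_1+\dots+z_dA_d$. The parameters $z_i$ are complex, the $A_i$ are independent $n$-by-$n$ complex Gaussian matrices with entries of variance $1/n$, and $d/n\to\delta\in(0,1)$. Almost surely, the optimal value converges to the number $a>0$ for which two unit disks with centers $2a$ apart overlap in area $\pi\delta$. We also find the limiting spectrum of the optimal matrices. They have $\delta n+o(n)$ rightmost eigenvalues, of which only $o(n)$ are distinct, each with a single Jordan block. Thus the block sizes are unbounded. The same multiplicity statement holds at all local minimizers in any fixed ball.

*Key words and phrases:* Eigenvalue optimization, Spectral abscissa, Jordan form, Ginibre ensemble, Stabilization.

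## 1. Introduction

A basic design problem in linear control is to choose the parameters of a matrix $X$ so that solutions of $\dot u=Xu$ decay as fast as possible. The quantity to minimize is the *spectral abscissa* $\alpha(X)$, the maximum real part of an eigenvalue. Eigenvalues attaining this maximum are *active*. An eigenvalue with just one Jordan block is *nonderogatory*.

Burke, Lewis, and Overton [7] argued that optimal matrices typically have multiple eigenvalues. What they proved is a persistence theorem: at a nondegenerate critical point, the active Jordan structure survives small changes in the data. Neither this theorem nor the genericity theory of semi-algebraic optimization [10] says which structure to expect, since different structures occur on different open sets of problems.

Multiple eigenvalues have been exhibited in special families [8] and observed in computations of nearest stable matrices [16]. The closest general results we know concern monic complex polynomials. Under one affine constraint, the root radius has a minimizer with a single distinct root [5]. Under $k$ constraints, some minimizer has at most $k-1$ roots of less than maximal modulus [11], but the others need not coincide.

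Our aim is to find out what happens for a random problem. Let $\mathbf M^n$ be the space of complex $n$-by-$n$ matrices, and consider

$$\inf_{z\in\mathbf C^d}\alpha(X(z)),\qquad X(z)=A_0+\Phi z,\qquad \Phi z=\sum_{i=1}^d z_iA_i. \tag{1.1}$$

A *Ginibre matrix* has independent centered complex Gaussian entries of variance $1/n$.

**Assumption 1.2.** *The matrices $A_0,\dots,A_d$ are independent Ginibre matrices, and $d/n\to\delta\in(0,1)$ as $n\to\infty$.*

The answer involves a lens. Let $\mathbf D$ be the open unit disk. For $0<a<1$, the set $\Lambda_a=\mathbf D\cap(\mathbf D+2a)$ has area $\pi\Delta(a)$, where

$$\Delta(a)=\frac2\pi\Big(\arccos a-a\sqrt{1-a^2}\Big).$$

Define $a_\delta$ by $\Delta(a_\delta)=\delta$. On the chord $\{a+iy: y^2\le1-a^2\}$ put the measure

$$d\nu_a=\frac a\pi\Big(\frac1{a^2+y^2}-1\Big)dy,$$

which has mass $\Delta(a)$. Let $\mu_a$ be the sum of $\nu_a$ and the measure of density $1/\pi$ on $\mathbf D\setminus\Lambda_a$.

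Under Assumption 1.2 we prove that the following hold almost surely.

1. The optimal value converges to $a_\delta$, and the optimal parameters tend to zero (Theorem 6.5).
2. The eigenvalue distribution of the optimal matrices converges to $\mu_{a_\delta}$ (Corollary 4.2 and Theorem 6.5).
3. At the optimum, and at all local minimizers in a fixed ball, there are $\delta n+o(n)$ active eigenvalues. They are nonderogatory, and only $o(n)$ are distinct (Theorem 5.7).

Thus the optimizer empties a lens in the circular spectrum of $A_0$ and gathers its contents into large Jordan blocks on the chord. Only half of the lens lies to the right of the chord, so stabilization costs two parameters per unstable eigenvalue (Corollary 6.6). We do not treat real data or structured feedback.

Measures with a singular part on a line also arise when a Ginibre matrix is conditioned on the location of its spectrum [1], [21], [22]. That is a different variational problem. In ours, the potential outside the unit disk cannot change.

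We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\chi_X(w)=\det(wI-X)$. We put $A(x)=\sum_{i=0}^d x_iA_i$ and $\rho(z)=(1+|z|^2)^{1/2}$. Constants $c,C$ do not depend on $n$, and $n$ is large unless we say otherwise. Almost sure statements hold for any coupling of the different values of $n$.

## 2. Characteristic Polynomials of Typical Matrices

The logarithmic potential of the uniform distribution on $\mathbf D$ is

$$U(w)=\begin{cases}(|w|^2-1)/2&(|w|\le1),\\ \log|w|&(|w|\ge1).\end{cases}$$

For a polynomial $P$ and a set $K\subset\mathbf C$, define

$$\|P\|_U=\sup|P|e^{-nU},\qquad \|P\|_K^2=\int_K|P(w)|^2e^{-n(|w|^2-1)}\,d^2w.$$

The monomials are orthogonal for $\|\cdot\|_{\mathbf C}$, with $\|w^k\|_{\mathbf C}^2=\pi e^nk!/n^{k+1}$. Bounding the reproducing kernel gives

$$c\|P\|_{\mathbf C}\le\|P\|_U\le\sqrt n\,\|P\|_{\mathbf C}\qquad(\deg P\le n).$$

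Let $\mathcal P$ be the space of polynomials of degree less than $n$. We write vol for the Lebesgue measure that $\|\cdot\|_{\mathbf C}$ induces on $w^n+\mathcal P$.

We often use *Hartogs' lemma* [12, Theorem 4.1.9]. A sequence of subharmonic functions $u_n$, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup\sup_K(u_n-f)\le\sup_K(u-f)$ for compact $K$ and continuous $f$.

Put $\tau=n^{-1/5}$ and

$$L_t(X,w)=\frac1{2n}\log\det\big((X-w)(X-w)^*+t^2\big).$$

**Definition 2.1.** A matrix $X$ is **typical** if $\|X\|\le C_0$ and $|L_t(X,w)-U(w)|\le n^{-1/6}$ for $|w|\le1$ and $t\in\{\tau,2\tau\}$. Here $C_0$ is a large absolute constant.

**Lemma 2.2** (Uniform Typicality). *If $d\le2n$, then with probability at least $1-e^{-cn}$ the matrix $A(x)$ is typical for every unit vector $x$.*

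*Proof.* The norm bound follows by taking nets of the three unit vectors in $u^*A(x)v$.

Let $G$ be Ginibre. Its squared eigenvalue moduli are distributed as independent $\mathrm{Gamma}(k)/n$ variables, $k=1,\dots,n$ [13]. Rotation invariance therefore gives $\mathbf EL_0(G,w)=U(w)+O(n^{-1/2})$.

With $B=G-w$ and $\mathcal R=(BB^*+t^2)^{-1}$, Gaussian integration by parts gives

$$t^2\,\mathbf E(\operatorname{tr}\mathcal R)^2=n\,\mathbf E\operatorname{tr}(GB^*\mathcal R)=n\big(n-t^2\mathbf E\operatorname{tr}\mathcal R-2nw\,\partial_w\mathbf EL_t\big)\le n^2.$$

The inequality holds because $\mathbf EL_t$ is radial and subharmonic in $w$. Hence $0\le\partial_t\mathbf EL_t\le1$, so $\mathbf EL_t=U+O(\tau)$ for $t\in\{\tau,2\tau\}$.

The function $L_t$ is $(2t\sqrt n)^{-1}$-Lipschitz in the Frobenius norm. It therefore deviates from its mean by $\tau$ with probability at most $\exp(-cn^{6/5})$. A union bound over an $n^{-2}$-net of pairs $(x,w)$ finishes the proof. □

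Since $L_0\le L_\tau$, the maximum principle and Cauchy's estimates show that, within operator distance $n^{-1}$ of a typical matrix,

$$\|\chi_X\|_U,\ \ \|D\chi[Z]\|_U,\ \ \|D^2\chi[Z,Z']\|_U\ \le\ \exp(3n^{5/6})\qquad(\|Z\|,\|Z'\|\le1). \tag{2.3}$$

Our first tool says that the characteristic polynomial of a typical matrix is spread almost as widely as (2.3) permits. Its proof is related to Śniady's entropy estimate [19].

**Theorem 2.4** (Density Bound). *For a Ginibre matrix $G$ and a Borel set $E\subset w^n+\mathcal P$,*

$$\mathbf P(G\text{ is typical and }\chi_G\in E)\le\exp(n^{2-1/13})\operatorname{vol}E.$$

*Proof.* Suppose first that $X$ is typical and upper triangular. Partition it into $b=\lceil n^{1/12}\rceil$ nearly equal blocks, and let $X_0$ be its block-diagonal part. We claim

$$\|X_0\|_F^2\ge n/2-Cn^{11/12}\log n. \tag{2.5}$$

By [3, Theorem 1.1], every $B\in\mathbf M^m$ lies within $\epsilon\|B\|$ of a matrix with eigenvector condition number at most $4m^{3/2}(1+1/\epsilon)$, for $0<\epsilon<1$. So we can change each diagonal block by at most $1/n$ and make this number at most $n^3$. Call the resulting matrix $X'$.

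For $w\in\mathbf D$, let $\varrho(w)$ be the minimum of $1$ and the distance from $w$ to the spectrum of $X'$. Block back-substitution shows that the singular values $s_i$ of $X'-w$ are at least $(\varrho(w)/n^5)^b$. Also

$$\sum_i\min(1,\tau^2/s_i^2)\le Cn(L_{2\tau}-L_\tau)\le Cn^{5/6}.$$

Comparing $L_0$ with $L_\tau$ now gives

$$n^{-1}\log|\chi_{X'}(w)|\ge U(w)-Cbn^{-1/6}\log(n/\varrho(w)).$$

Average over $\mathbf D$. The average of $\log|w-\lambda|$ is $U(\lambda)\le(|\lambda|^2-1)/2$, that of $U$ is $-1/4$, and that of $\log(n/\varrho)$ is $O(\log n)$. Hence the squared moduli of the eigenvalues of $X'$ sum to at least $n/2-Cn^{11/12}\log n$. Schur's inequality, applied to each diagonal block, proves (2.5).

Now put $G$ in Schur form, with eigenvalues $\lambda_i$ in random order, and let $s=\sum|\lambda_i|^2$. The entries above the diagonal are independent Gaussians of variance $1/n$, independent of the eigenvalues [13]. Ginibre's formula shows that the density of $\chi_G$ with respect to vol is

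$$e^{-n^2}\prod_{k<n}\big(\pi k!/n^{k+1}\big)^{-2}e^{-ns}=\exp\big(n^2/2-ns+O(n\log n)\big).$$

The diagonal blocks contain at most $2n^{23/12}$ of the Gaussian entries, and each such entry $g$ satisfies $\mathbf Ee^{(n-1)|g|^2}=n$. Given the eigenvalues, (2.5) therefore has probability at most

$$\exp\big(-(n-1)(n/2-s)+Cn^{23/12}\log n\big).$$

Multiplying these two expressions gives the result. □

Call $K\subset\mathbf D$ *admissible* if it is a finite union of closed rational squares, and write $|K|$ for its area.

**Corollary 2.6** (Counting Parameters). *Almost surely the following holds for every admissible $K$ and rational $\eta>0$. Suppose a unit vector $x$ satisfies $\|\chi_{A(x)}\|_K\le e^{-2\eta n}$. Suppose also that $\|D\chi_{A(x)}[A(y)]\|_K\le e^{-\eta n}|y|$ on a complex subspace $W\subset x^\perp$. Then, uniformly in $x$ and $W$,*

$$\dim_{\mathbf C}W\le2d-2n|K|/\pi+o(n).$$

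*In particular, if such an $x$ exists for infinitely many $n$, then $|K|\le\pi\delta$.*

*Proof.* Put $\epsilon=e^{-2\eta n}$. On $\mathcal P$, the form $\|\cdot\|_K^2$ has eigenvalues in $[0,1]$ and trace $n|K|/\pi-o(1)$. Thus at least $n|K|/\pi-2$ of its eigenvalues are at least $1/n$. The monic polynomials satisfying (2.3) and $\|P\|_K\le2\epsilon$ therefore have volume at most $\epsilon^{2n|K|/\pi}e^{o(n^2)}$.

By Theorem 2.4, Markov's inequality and Borel–Cantelli, a bound of the same form eventually holds for the spherical measure of $\{x':\|\chi_{A(x')}\|_K\le2\epsilon\}$.

By (2.3) and Taylor's theorem, this set contains a box around $x$. Its radius is $\sqrt\epsilon\exp(-n^{6/7})$ in the directions of $W$, and $\epsilon\exp(-n^{6/7})$ in the other tangent directions. So its measure is at least $\epsilon^{2d-\dim W}e^{-o(n^2)}$. Compare the two bounds. □

## 3. Optimality Conditions

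In this section $n$ and $1\le d\le n^2$ are fixed. *Generic* means outside a null set of data $(A_0,\Phi)$. We use subgradients in the sense of [17], for the inner product $\operatorname{Re}\operatorname{tr}(W^*Z)$. The first lemma is a dimension count of the kind used in [10].

**Lemma 3.1.** *For generic data, the active eigenvalues at every local minimizer of (1.1) are nonderogatory.*

*Proof.* Consider the matrices having $p$ distinct active eigenvalues with prescribed Jordan structures. Let $b_j$ be the size of the largest block of the $j$th eigenvalue, and let $e_j$ be the dimension of the centralizer of its Jordan matrix. Then $e_j\ge b_j$, with equality only in the nonderogatory case. These matrices form a set of real codimension $2\sum e_j-p-1$ [2].

By [9, Theorem 7.2], the adjoint of a regular subgradient of $\alpha$ at $X$ is a polynomial in $X$. It vanishes on the inactive spectral subspace, has real eigenvalues, and has trace $1$. Such matrices depend on $2\sum b_j-p-1$ real parameters.

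So the graph of the regular subdifferential has dimension at most $2n^2$, and its part over matrices with a derogatory active eigenvalue has smaller dimension. Taking the closure of a semi-algebraic set adds a set of smaller dimension. Hence the pairs $(X,W)$ with $W\in\partial\alpha(X)$ and a derogatory active eigenvalue form a set of dimension less than $2n^2$.

There is a finite stratification of $\mathbf M^n$ for which horizon subgradients of $\alpha$ are normal to the strata [6]. Generically the family is transversal to every stratum. The chain rule [17, Theorem 10.6] then gives, at each local minimizer, a subgradient $W$ with $\Phi^*W=0$. Since $W\ne0$, this imposes $2d$ real conditions on $\Phi$. The bad quadruples $(X,W,z,\Phi)$ thus have dimension less than $2n^2(d+1)$, which is the dimension of the data. □

Suppose $X$ has nonderogatory active eigenvalues $\lambda_j=\beta+iy_j$ of multiplicities $m_j$, for $1\le j\le p$. Put $N=\sum m_j$ and

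$$\chi=\chi_X=qr,\qquad q=\prod_j(w-\lambda_j)^{m_j}.$$

Near $X$ the factors $q$ and $r$ depend holomorphically on the matrix, and $q$ is a submersion. The *active manifold* $\mathcal M$ consists of the nearby matrices for which $q$ keeps this form. Its real codimension is $2N-p-1$ [7, §2].

We express multipliers as linear functionals on polynomials that annihilate the multiples of $q$:

$$\ell(P)=\sum_j\sum_{k<m_j}c_{jk}P^{(k)}(\lambda_j).$$

Define

$$Y=\ell(\operatorname{adj}(wI-X)),\qquad \theta_{jk}=\ell\big(\chi/(w-\lambda_j)^{k+1}\big),\qquad \sigma=\operatorname{tr}Y,\qquad Q=\ell\circ D^2\chi.$$

The $\theta_{jk}$ determine the $c_{jk}$ and can be prescribed freely. If $\Pi_j$ is the spectral projection for $\lambda_j$, then partial fractions give $Y=\sum\theta_{jk}(X-\lambda_j)^k\Pi_j$. Jacobi's formula and the identity $(w-X)\operatorname{adj}(w-X)=\chi I$ give

$$\ell(w^kD\chi[Z])=-\operatorname{tr}(X^kYZ). \tag{3.2}$$

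For fixed multiplicities and $X=X(z)$, consider the following square real polynomial system in $(z,\beta,y,c)$:

$$\begin{aligned}\chi^{(k)}(\lambda_j)&=0\quad(k<m_j),&\qquad\operatorname{Im}\big(c_{j,m_j-1}\chi^{(m_j)}(\lambda_j)\big)&=0,\\ \|Y\|_F^2&=1,&\operatorname{tr}(YA_i)&=0\quad(1\le i\le d).\end{aligned}\tag{3.3}$$

The second group of equations says that each $\theta_{j0}$ is real.

**Proposition 3.4** (Necessary Conditions). *For generic data, at every local minimizer the family is transversal to $\mathcal M$. Moreover, the minimizer gives a nonsingular solution of (3.3) with $\sigma>0$, and with $\operatorname{Re}\theta_{j1}\ge0$ whenever $m_j>1$.*

*Proof.* Transversality follows from Sard's theorem, by varying $A_0$. Then [7, Theorem 2.15 and Proposition 3.2] provide a subgradient $Y^*/\sigma$ annihilated by $\Phi^*$, with the stated signs.

Consider (3.3) on the open set where the $\lambda_j$ are distinct, $\chi^{(m_j)}(\lambda_j)\neq0$, and $\operatorname{rank}(X-\lambda_j)\ge n-1$. At its solutions it is a submersion in the data and unknowns together. Indeed, varying $A_0$ controls the first group, varying $c$ controls the next two, and varying $\Phi$ with $X$ fixed controls the last. Sard's theorem gives nonsingularity. □

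Fix such a minimizer. Dots denote derivatives along a curve in $\mathcal M$ with velocity $Z$ at $X$.

**Lemma 3.5** (Curvature). *We have $\operatorname{Re}\operatorname{tr}(YZ)=\sigma\dot\beta$, so $X$ is critical for $\sigma\alpha-\operatorname{Re}\operatorname{tr}(Y\,\cdot)$ on $\mathcal M$. If $\dot\beta=0$, the Hessian $H$ of this function satisfies*

$$H(Z,Z)=2\operatorname{Re}\ell(\dot q\dot r)-\operatorname{Re}Q(Z,Z)-\sum_{m_j>1}(m_j^2-m_j)\dot y_j^2\operatorname{Re}\theta_{j1}.$$

*Proof.* Differentiate $\ell(qr)$ along the curve, keeping $\ell$ fixed. The first derivative gives $\operatorname{tr}(YZ)=\sum m_j\theta_{j0}\dot\lambda_j$, which proves the first claim. The second derivative gives

$$\ell(\ddot qr)+2\ell(\dot q\dot r)=Q(Z,Z)-\operatorname{tr}(Y\ddot X).$$

On the other hand,

$$\ell(\ddot qr)=-\sum_j m_j\theta_{j0}\ddot\lambda_j+\sum_{m_j>1}(m_j^2-m_j)\theta_{j1}\dot\lambda_j^2+\sum_{j\ne k}m_jm_k\dot\lambda_j\dot\lambda_k\frac{\theta_{j0}-\theta_{k0}}{\lambda_j-\lambda_k}.$$

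When $\dot\beta=0$ the last sum is purely imaginary. Take real parts. □

Let $T=\{\zeta\in\mathbf C^d:\Phi\zeta\in T_{\mathcal M}(X)\}$. On $T$ we have $\dot\beta=0$, and transversality gives

$$\dim_{\mathbf R}T=2d-2N+p+1. \tag{3.6}$$

Let $\mathbf H$ be the symmetric operator on $T$ representing $H(\Phi\zeta,\Phi\zeta')$. It is positive semidefinite, by minimality. Since our solution of (3.3) is nonsingular, each variation $(\dot A_0,\dot\Phi)$ of the data produces a *response* $(\dot z,\dot y,\dot Y)$.

**Proposition 3.7** (Perturbation).

(i) *For $v\in T$, the variation $\dot\Phi\zeta=\langle\zeta,v\rangle Y^*$, $\dot A_0=-\dot\Phi z$ has $\dot z\in T$ and $\mathbf H\dot z=-v$. In particular, $\mathbf H$ is positive definite.*

(ii) *If $Dq[Z]=0$, the variation $(\dot A_0,\dot\Phi)=(Z,0)$ satisfies $\operatorname{Re}Q(Z,Z)\le\|\dot Y\|_F\|Z\|_F$.*

(iii) *$N\ge d+1$.*

*Proof.* The perturbed matrix stays in $\mathcal M$, with velocity $\dot X=\dot A_0+\dot\Phi z+\Phi\dot z$. Differentiating the first identity in Lemma 3.5 gives $H(\dot X,Z)=\operatorname{Re}\operatorname{tr}(\dot YZ)$ for tangent vectors $Z$ with $D\alpha[Z]=0$. With the last group in (3.3), this yields

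$$H(\dot X,\Phi\zeta)=-\operatorname{Re}\operatorname{tr}(Y\dot\Phi\zeta)\qquad(\zeta\in T).$$

In (i) we have $\dot X=\Phi\dot z$, so the claim follows.

In (ii), $Z$ is tangent to $\mathcal M$, so $\dot z\in T$ and $H(\dot X,\Phi\dot z)=0$. Therefore

$$-\operatorname{Re}Q(Z,Z)=H(Z,Z)\ge H(\dot X,\dot X)=H(\dot X,Z)=\operatorname{Re}\operatorname{tr}(\dot YZ).$$

For (iii), the complex-linear map $\zeta\mapsto\dot q=Dq[\Phi\zeta]$ has range in the hyperplane $\ell(\dot qr)=0$ of an $N$-dimensional space. Its kernel lies in $T$. On this kernel $H=-\operatorname{Re}Q$, which changes sign under $\zeta\mapsto i\zeta$. By (i), the kernel is zero. □

## 4. The Optimal Spectrum

We return to Assumption 1.2, and work on the almost sure event provided by Sections 2 and 3. Write $U_\mu(w)=\int\log|w-\lambda|\,d\mu(\lambda)$.

Define $h_a=U-\log|w|$ on $\{\operatorname{Re}w\ge a\}$, and extend it by reflection in the line $\operatorname{Re}w=a$. This continuous function is positive exactly on $\Lambda_a$. It is $C^1$ off the chord, and has Laplacian $2$ on each half of the lens. Computing the jump of its normal derivative across the chord gives

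$$U_{\mu_a}=U-h_a.$$

**Theorem 4.1** (Limiting Spectrum). *Almost surely, every sequence of unit vectors $x_n$ satisfies $\liminf\alpha(A(x_n))\ge a_\delta$. Suppose also that $A(x_n)$ has $N_n\ge d$ active eigenvalues, counted with multiplicity. Then $\alpha(A(x_n))\to a_\delta$, $N_n/n\to\delta$, and the eigenvalue distributions converge weakly to $\mu_{a_\delta}$.*

*Proof.* Pass to a subsequence along which the abscissas converge to $a$ and the distributions to $\mu$. By (2.3), $U_\mu\le U$. Outside the unit disk, $U_\mu-\log|w|$ is subharmonic, nonpositive, and zero at infinity, so it vanishes. Thus $\mu$ is supported in $\overline{\mathbf D}\cap\{\operatorname{Re}w\le a\}$, and $\int w\,d\mu=\int w^2d\mu=0$.

Hartogs' lemma and Corollary 2.6 show that the open set $\Omega=\{U_\mu<U\}$ has area at most $\pi\delta$. If $a\le0$, the two moment identities force $\mu$ to be a point mass at zero. Then $\Omega=\mathbf D$, which is too large. So $a>0$.

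Suppose $a<1$, and put $g=U_\mu-U_{\mu_a}$. Harmonic continuation gives $g=0$ for $\operatorname{Re}w>a$. Since $\mu$ lies to the left of the line, $U_\mu(a+iy)\le U_\mu(a+s+iy)$ for $s>0$. Hence $g\le0$ on the line. Also $g\le0$ outside $\Lambda_a$, and $g$ is subharmonic in the left half of the lens. So $g\le0$ everywhere. It follows that $\Lambda_a\subset\Omega$, and thus $\Delta(a)\le\delta$. This proves the first assertion.

Under the additional hypothesis, $\mu$ gives the line $\operatorname{Re}w=a$ mass at least $\limsup N_n/n\ge\delta$. If $a\ge1$, then $\mu$ has an atom at $1$. This is impossible, since upper semicontinuity gives $U_\mu(1)\ge0$. Thus $a<1$.

The function $g$ is nonpositive and has compact support, so for $s>0$

$$\int e^{s(\operatorname{Re}w-a)}\,d(\mu-\mu_a)=\frac{s^2}{2\pi}\int g\,e^{s(\operatorname{Re}w-a)}\,d^2w\le0.$$

Letting $s\to\infty$ shows that the mass of the line is at most $\Delta(a)$. Hence $\Delta(a)=\delta$ and $N_n/n\to\delta$.

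The sets $\Omega$ and $\Lambda_a$ now have equal areas, so $\mu=\mu_a$ outside $\overline\Lambda_a$. The remaining mass of $\mu$ is $\delta$, and it lies on the chord. Thus $g$ is harmonic off the chord. It vanishes on an open set, so $\mu=\mu_a$. □

**Corollary 4.2** (Local Minimizers). *Almost surely,*

$$\alpha(X(z))\ge(a_\delta-o(1))\rho(z)$$

*uniformly in $z$, so the infimum (1.1) is eventually attained. Along every sequence of local minimizers $z_n$, the conclusions of Theorem 4.1 hold for $X(z_n)/\rho(z_n)$.*

*Proof.* Take $x=(1,z)/\rho(z)$ and use Proposition 3.7(iii). □

## 5. Multiplicity

We now show that the active eigenvalues coalesce. If many were distinct, we could slide them along the chord with an exponentially small change in the parameters. The curvature is too weak to prevent this, so the eigenvalues would be exponentially sensitive to the data in many directions. Bézout's theorem rules that out.

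Fix $R$ and a sequence of local minimizers with $|z_n|\le R$. We divide the data by the bounded constants $\rho(z_n)$, which changes norms only by bounded factors. Then $X$ is typical. Put $h=h_{a_\delta}$ and $\Lambda=\Lambda_{a_\delta}$. Corollary 4.2 and Hartogs' lemma give, uniformly on $\mathbf C$,

$$|\chi|\le e^{n(U-h+o(1))}. \tag{5.1}$$

For nonnegative functions $F,G$ on a sequence of real vector spaces, write $F\lesssim G$ if $F\le e^{o(n)}G$ on a subspace of codimension $o(n)$. Equivalently, for all $\kappa,\eta>0$, eventually $F\le e^{\eta n}G$ on a subspace of codimension at most $\kappa n$. This relation is transitive, and is preserved by composition with linear maps.

**Lemma 5.2** (Sensitivity). *Almost surely, for every such sequence,*

$$|\dot y|+\|\dot Y\|_F\lesssim|(\dot A_0,\dot\Phi)|.$$

*Proof.* Put $k=\lceil\sqrt n\rceil$. Fix the multiplicities, $k$ real coordinates of the data, and $k$ real coordinates of $(y,Y)$. At each nonsingular solution of (3.3), consider the corresponding minor of the response map.

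Hold the other data fixed and prescribe the chosen coordinates of $(y,Y)$. This gives a square system of at most $7n$ equations of degree $O(n)$. Solutions with nonzero minor are nonsingular, so by Bézout's theorem there are at most $e^{Cn\log n}$ of them.

Now sum the absolute values of the minor over all nonsingular solutions with $\max|y_j|\le C_0(1+R)$. The chosen coordinates of $(y,Y)$ are bounded, and the Gaussian density of the $k$ data coordinates is at most $n^k$. By the area formula, the sum has expectation at most $e^{Cn\log n}$.

There are at most $e^{Cn}$ choices of multiplicities and coordinates. So, almost surely, all these minors are eventually at most $e^{C'n\log n}$. By Cauchy–Binet, the $k$th singular value of the response map is at most $\exp(C''\sqrt n\log n)$. □

Each $P\in\mathcal P$ splits uniquely as $P^++P^-$, with $P^\pm\in\mathcal P$, $r\mid P^+$ and $q\mid P^-$. For $P=D\chi[Z]$ we have $P^+=\dot qr$ and $P^-=q\dot r$.

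**Lemma 5.3** (Splitting). *On $\mathcal P$,*

$$\|P^\pm\|_U\lesssim\|P\|_U,\qquad\|P^+P^-/\chi\|_U\lesssim\|P\|_U^2.$$

*For compact $K\subset\Lambda$, we also have $\|P^-\|_K\lesssim e^{-n\min_Kh}\|P\|_U$.*

*Proof.* Fix $\eta>0$. Choose $s$ so that every closed square of side $s$ meeting $\{h\ge\eta\}$ lies in $\{h>\eta/2\}$.

We first translate the square grid of mesh $s$ so that $|\chi|\ge e^{n(U-h-\eta)}$ on its lines within $\mathbf D$. To see that this is possible, let $\mu_n$ be the eigenvalue distribution, and write

$$n^{-1}\log|\chi(w)|=\int\log\max(|w-\lambda|,t)\,d\mu_n-\int\log^+\frac t{|w-\lambda|}\,d\mu_n.$$

The first integral converges uniformly on $\mathbf D$ to a function no smaller than $U-h$. On the line $\operatorname{Im}w=y$, the second is at most $\int\log^+(t/|y-\operatorname{Im}\lambda|)\,d\mu_n$, whose integral in $y$ is $2t$. The sum of these bounds over the horizontal grid lines thus has mean $2t/s$ over translations. For small $t$ this is less than $\eta/2$. Vertical lines are treated in the same way.

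Let $D$ be the union of the grid squares meeting $\{h\ge\eta\}$. Its boundary has bounded length, and $|\chi|\ge e^{n(U-2\eta)}$ there. By (2.3) and Cauchy's estimate, this lower bound persists, up to a constant factor, within distance $e^{-3\eta n}$ of $\partial D$.

By Theorem 4.1, the normalized counting measure of the active roots tends to $\nu_{a_\delta}$. Hence $D$ contains only $o(n)$ inactive roots. It omits at most $(\kappa(\eta)+o(1))n$ active roots, where $\kappa(\eta)\to0$ as $\eta\to0$. Restrict to polynomials $P$ vanishing at these misplaced roots, with multiplicity.

Then $P^-/\chi$ is holomorphic in $D$, while $P^+/\chi$ is holomorphic outside $D$ and vanishes at infinity. Up to sign, both are Cauchy integrals of $P/\chi$ over $\partial D$. The bound on $P/\chi$ in the strip around $\partial D$ gives

$$|P^-/\chi|\le e^{6\eta n}\|P\|_U\ \text{ on }D,\qquad|P^+/\chi|\le e^{6\eta n}\|P\|_U\ \text{ off }D.$$

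(For points near the contour, subtract the value of $P/\chi$ at that point inside the integral.) Combine these bounds with (5.1) and $P^++P^-=P$, and let $\eta\to0$. □

**Lemma 5.4** (Conditioning). *For $\zeta\in\mathbf C^d$ and $P=D\chi[\Phi\zeta]$, we have $|\zeta|\lesssim\|P^+\|_U$.*

*Proof.* Given $\kappa>0$, choose an admissible $K\subset\Lambda$ with $|K|\ge\pi(\delta-\kappa)$. Take any rational $\eta>0$ with $2\eta<\min_Kh$. By (5.1) and Corollary 2.6, $\|P\|_K\ge ce^{-\eta n}|\zeta|$ on a subspace of complex codimension at most $2\kappa n+o(n)$. By Lemma 5.3 and (2.3), $\|P^-\|_K\lesssim e^{-2\eta n}|\zeta|$. Subtract, and recall that $\kappa$ and $\eta$ can be arbitrarily small. □

The next step needs care because the functional $\ell$ may be very large, even though $\|Y\|_F=1$. We remove its large part by multiplying by a polynomial of low degree.

**Lemma 5.5** (Moderate Curvature). *On $T$ we have $|\mathbf H\zeta|\lesssim|\zeta|$.*

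*Proof.* The map $\zeta\mapsto P^+$ is injective, and its range has codimension $N-d=o(n)$ among the multiples of $r$ in $\mathcal P$. By Lemmas 5.3 and 5.4, there are a complex subspace $\mathcal P_0\subset\mathcal P$ of codimension $u=o(n)$, $u\ge1$, and a linear map $S\colon\mathcal P_0\to\mathbf M^n$ with

$$D\chi[SP]\equiv P\pmod q,\qquad\|SP\|_F\le e^{o(n)}\|P\|_U.$$

By (3.2), $|\ell(w^kP)|\le e^{o(n)}\|P\|_U$ for $P\in\mathcal P_0$ and $k\le u$. Choose a polynomial $\varphi$ of degree at most $u$, with unit coefficient vector, such that $P\mapsto\ell(\varphi P)$ vanishes on $\mathcal P_0^\perp$. This is possible because there are $u$ conditions on $u+1$ coefficients. Then

$$|\ell(\varphi P)|\le e^{o(n)}\|P\|_U\qquad(P\in\mathcal P). \tag{a}$$

Division by $\varphi$ costs little:

$$\|P/\varphi\|_U\le e^{o(n)}\|P\|_U\qquad(P\in\mathcal P,\ \varphi\mid P). \tag{b}$$

Indeed, put $s=u/n$. The Mahler measure of $\varphi$ is at least $2^{-u}$. Averaging the logarithms of its linear factors over radii in $[0,s]$ shows that each $w\in\overline{\mathbf D}$ is the center of a circle of radius at most $s$ on which $|\varphi|\ge(s/C)^u$. Since $U$ is $1$-Lipschitz, the maximum principle gives (b) with the factor $e^{sn}(C/s)^u$.

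Next fix $Z'$, and put $W_k=\ell(w^kD\operatorname{adj}[Z'])$, where adj stands for $\operatorname{adj}(w-X)$. Differentiating $(w-X)\operatorname{adj}=\chi I$ gives

$$W_{k+1}-XW_k=Z'X^kY-\operatorname{tr}(X^kYZ')I.$$

Hence $\ell(\varphi D\operatorname{adj}[Z'])$ differs from $\varphi(X)W_0$ by at most $e^{o(n)}\|Z'\|_F$. Take the trace against $Z$, and use (a) and (2.3). We obtain

$$|Q(Z\varphi(X),Z')|\le e^{o(n)}\|Z\|_F\|Z'\|_F. \tag{c}$$

Now let $\zeta\in T$, $Z=\Phi\zeta$ and $P=D\chi[Z]$. On a subspace of codimension $o(n)$, we may assume that $\varphi$ divides both $P$ and $\dot q$, and that $P/\varphi\in\mathcal P_0$. Put

$$Z_1=S(P/\varphi)\,\varphi(X),\qquad Z_2=Z-Z_1.$$

Both have norm at most $e^{o(n)}|\zeta|$. Also $D\chi[Z_1]\equiv P\pmod q$, so $Dq[Z_2]=0$. Proposition 3.7(ii), applied to $iZ_2$, and Lemma 5.2 give

$$\max\{0,-\operatorname{Re}Q(Z_2,Z_2)\}\lesssim|\zeta|^2.$$

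By (c), the difference $Q(Z,Z)-Q(Z_2,Z_2)=Q(Z_1,Z+Z_2)$ has modulus at most $e^{o(n)}|\zeta|^2$. By (a), (b) and Lemma 5.3,

$$|\ell(\dot q\dot r)|=|\ell(P^+P^-/\chi)|\lesssim|\zeta|^2.$$

The last sum in Lemma 3.5 is nonnegative, so $H(Z,Z)\lesssim|\zeta|^2$. Since $\mathbf H$ is positive definite, the minimax principle completes the proof. □

**Lemma 5.6** (Sliding). *For each $\kappa>0$ there is an $\eta>0$ such that, eventually, $\|\dot qr\|_U\le e^{-\eta n}|\dot y|$ on a subspace of $T$ of codimension at most $2\kappa n$.*

*Proof.* On $T$,

$$\dot qr=-i\chi\sum_j\frac{m_j\dot y_j}{w-\lambda_j}.$$

Choose a closed segment $I$ inside the open chord such that, eventually, all but $\kappa n$ of the points $a_\delta+iy_j$ lie in $I$. Require $\dot y_j=0$ for the others. Choose $s$ so that the closed $3s$-neighborhood of $I$ lies in $\Lambda$, and divide $I$ into $L$ intervals of length at most $s$. On each interval require

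$$\sum_j m_j\dot y_jy_j^k=0\qquad(0\le k<\lfloor\kappa n/L\rfloor),$$

summing over the indices in that interval. In all we have imposed at most $2\kappa n$ real conditions.

At distance at least $2s$ from $I$, expand the kernel about the midpoints of the intervals. This bounds the sum of fractions by $Cn2^{-\kappa n/L}|\dot y|$. Within distance $2s$, the function $h$ is bounded below, and the maximum principle gives

$$|\chi(w)/(w-\lambda_j)|\le n\max_{|w'-w|\le2/n}|\chi(w')|.$$

In both regions, (5.1) gives the required exponential bound. □

**Theorem 5.7** (Coalescence of Active Eigenvalues). *Under Assumption 1.2, the following holds almost surely. Along every bounded sequence of local minimizers, the active eigenvalues are nonderogatory, their total multiplicity is $\delta n+o(n)$, and the number of distinct ones is $o(n)$.*

*Proof.* Only the last claim remains. Given $\zeta\in T$, take $v=-\mathbf H\zeta$ in Proposition 3.7(i). The response has $\dot z=\zeta$ and $\dot X=\Phi\zeta$. Lemmas 5.2, 5.5 and 5.4 therefore give, on $T$,

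$$|\dot y|\lesssim|\mathbf H\zeta|\lesssim|\zeta|\lesssim\|\dot qr\|_U.$$

Fix $\kappa>0$ and apply Lemma 5.6. On a subspace of codimension at most $3\kappa n$, we eventually have

$$|\dot y|\le e^{o(n)}|\zeta|\le e^{-\eta n/2}|\dot y|.$$

This subspace is zero, so $\dim T=o(n)$. Since $N-d=o(n)$, equation (3.6) gives $p=o(n)$. □

Global minimizers form bounded sequences, by Corollary 4.2 and the bound $\alpha(A_0)\le C_0$. So the theorem applies to them. For each fixed $m$, all but $o(n)$ of their active eigenvalues belong to Jordan blocks larger than $m$.

## 6. The Optimal Value

Corollary 4.2 determines the optimal value up to the factor $\rho(z)$. To show that this factor tends to $1$, we construct good parameters near zero. We first show that $A_0$ is close to the nilpotent matrices. We then steer $X(z)$ toward a larger variety, on which the eigenvalues avoid a half-plane.

Write $\chi_X=w^n+\sum_jc_jw^{n-j}$, and put $\gamma=1/27$.

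**Lemma 6.1.** *There are constants $B_j\le(C_0n)^j$ such that $f_j=c_j/B_j$ has modulus at most $1$ at typical matrices. For a Ginibre matrix and each $J\le n$, the law of $(f_1,\dots,f_J)$, restricted to the typical event, has density at most $\exp(Jn^{1-\gamma})$.*

*Proof.* Let $B_j$ be the smaller of $(C_0n)^j$ and $C\exp(3n^{5/6})/\|w^{n-j}\|_{\mathbf C}$. Theorem 2.4 bounds the density by $\exp(2n^{2-1/13})$. This suffices when $J\ge n^{1-1/26}$.

For smaller $J$, reduce the matrix to Hessenberg form by Householder reflections. The entries are independent. Those on and above the diagonal are Gaussian, and the subdiagonal entries $b_i$ satisfy $nb_i^2\sim\mathrm{Gamma}(n-i)$.

Given the other rows, $(c_1,\dots,c_J)$ is a triangular affine function of the first $J$ entries of the first row, with diagonal $-b_1\cdots b_{j-1}$. Its density is thus at most

$$n^J\,\mathbf E\prod_{i<J}b_i^{-2(J-i)}\le n^J2^{J^2}.$$

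After rescaling, this is at most $\exp(CJ^2\log n)$, which suffices. □

The next proof adapts the variational argument for equidistribution in [20] and [4].

**Lemma 6.2** (Nearby Nilpotent Matrices). *The Frobenius distance $\phi(A_0)$ from $A_0$ to the nilpotent matrices tends to zero almost surely.*

*Proof.* Use an auxiliary family $A(x)$ of $2n+1$ Ginibre matrices, and work on the event of Lemma 2.2. Regard $f_j(A(x))$ as a homogeneous polynomial of degree $j$. Let $\omega=dd^c\log|x|$ be the Fubini–Study form on projective space $\mathbf{CP}^{2n}$, normalized to have volume $1$. Write $\omega_u=\omega+dd^cu$.

*Step 1: a measure on nearly nilpotent matrices.* Partition $\{1,\dots,n\}$ into blocks $I=\{j:J/2<j\le J\}$, where $J=n,\lfloor n/2\rfloor,\dots,1$. Put $t=n^4$. Choose a smooth convex $\psi$ with $\psi''\le1$, equal to $\max(s,-t)$ when $|s+t|\ge1$. On unit vectors define

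$$F_I=\frac1{|I|}\sum_{j\in I}|f_j|^{2J/j},\qquad S_I=\max(F_I,e^{-t}),\qquad u_j=\frac{\psi(\log F_I)}{2J}\quad(j\in I).$$

These functions $u_j$ are $C^2$ and nonpositive, and $\omega_{u_j}\ge0$. Put $\Theta_i=\omega_{u_1}\wedge\dots\wedge\omega_{u_i}$, and let $\pi_i$ be the probability measure $\Theta_i\wedge\omega^{2n-i}$.

As a function of $(f_j)_{j\in I}$, $\log F_I$ is harmonic along the orbits $(s^jf_j)$, $s\in\mathbf C\setminus\{0\}$. Its complex Hessian therefore has rank less than $|I|$. So $\Theta_n$ is supported on

$$\mathcal Z=\{x:\log F_I\le1-t\text{ for all }I\}.$$

On $\mathcal Z$ all eigenvalues of $A(x)$ have modulus at most $e^{-n}$. Deleting the diagonal of the Schur form shows $\phi(A(x))=o(1)$ there.

*Step 2: an integral estimate.* We claim that, with probability tending to $1$,

$$\sum_{i<n}\int-u_{i+1}\,d\pi_i=o(n). \tag{a}$$

Use the affine chart $x+x^\perp$ at each point. There $|\partial f_j|\le Cn$, and differentiation shows

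$$\omega_{u_k}\le n^C\Big(\omega+\sum_{j\in I}S_I^{-j/J}\,i\,\partial f_j\wedge\overline{\partial f_j}\Big)\qquad(k\in I).$$

Each rank-one term can occur only once in a wedge product. Put $W_I=\prod_{j\in I}S_I^{-j/J}$. Suppose $i+1\in I$, and $l$ indices of $I$ exceed $i$. Since $j/J>1/2$,

$$\pi_i\le n^{CJ}\,S_I^{l/2}\prod_{I'\le I}W_{I'}\ \omega^{2n},$$

where the product runs over $I$ and the preceding blocks.

The set $\{F_I\le s\}$ has volume at most $\prod_{j\in I}\pi(ns)^{j/J}$ in the variables $f_j$. Summing over the levels $s=e^{-k}$, $k\le t$, shows that the integral of $W_I$ over the unit polydisk is at most $n^{C|I|}$. Lemma 6.1 now gives

$$\mathbf E\int S_I^{-l/2}\,d\pi_i\le\exp(2Jn^{1-\gamma}),$$

with the expectation restricted to our event. Since $-u_{i+1}\le-(\log S_I)/2J$, Jensen's inequality bounds the expectation of the $i$th term in (a) by $Cn^{1-\gamma}/l$. These bounds sum to $O(n^{1-\gamma}\log^2n)$, proving (a).

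*Step 3: $\mathcal Z$ is close to most points.* Fix $\epsilon>0$, assume (a), and suppose that the $\epsilon$-neighborhood of $\mathcal Z$ has measure at most $1/2$. By concentration on the sphere, its $\epsilon/2$-neighborhood has measure at most $e^{-c\epsilon^2n}$.

Apply Lasry–Lions regularization [15] to a Lipschitz cutoff of the distance to $\mathcal Z$, and then mollify. This gives a smooth function $v_0$ with values in $[0,1]$, equal to $0$ on $\mathcal Z$ and to $1$ outside the smaller neighborhood. It satisfies $-C_\epsilon\omega\le dd^cv_0\le C_\epsilon\omega$, with $C_\epsilon$ independent of $n$.

Put $v=-bv_0$, where $b>0$ is so small that $bC_\epsilon\le1$ and $(1+bC_\epsilon)^2<e^{c\epsilon^2}$. Define

$$\mathcal E_i=\sum_{k=0}^{2n-i}\int v\,\Theta_i\wedge\omega_v^k\wedge\omega^{2n-i-k}.$$

Then $\mathcal E_n=0$. Each probability measure $\omega_v^k\wedge\omega^{2n-k}$ gives the smaller neighborhood mass $o(1)$, so $\mathcal E_0=-(2b+o(1))n$. On the other hand, integration by parts gives

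$$\mathcal E_i-\mathcal E_{i+1}=\int(v-u_{i+1})\,\Theta_i\wedge\omega_v^{2n-i}+\int u_{i+1}\,d\pi_i\ge-b+\int u_{i+1}\,d\pi_i.$$

Summing and using (a) yields $\mathcal E_0\ge-bn-o(n)$, a contradiction.

*Step 4: back to $A_0$.* By Step 3 and unitary invariance in $x$, the vector $e_0=(1,0,\dots,0)$ is within $\epsilon$ of $\mathcal Z$ with probability at least $1/3$.

The process $\phi(A(x))$ on the sphere has subgaussian increments for the metric $|x-x'|/\sqrt n$, by Schechtman's argument [18]. To see this, change the phase of $x'$ so that $\langle x,x'\rangle\ge0$, which leaves $\phi$ unchanged. Then $A(x+x')$ and $A(x-x')$ are independent. Given the first, the increment is an odd Lipschitz function of the second.

Dudley's inequality bounds the expected oscillation of this process on the $\epsilon$-ball around $e_0$ by $C\epsilon$. Thus $\phi(A_0)\le C'\epsilon$ with probability at least $1/5$. Since $\phi$ is $1$-Lipschitz, Gaussian concentration and Borel–Cantelli finish the proof. □

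We next use a martingale confined to a complex variety, a device that also appears in [14].

**Lemma 6.3** (Reaching a Variety). *Given $\kappa,\epsilon>0$, there are $\epsilon_0,c>0$ with the following property for large $n$. Let $V\subset\mathbf M^n$ be defined by $k$ complex polynomial equations, where $k+\kappa n\le d\le n$. Fix $A_0$ at Frobenius distance less than $\epsilon_0$ from $V$. With probability at least $1-e^{-cn}$ over $\Phi$, some $z$ with $|z|\le\epsilon$ has $X(z)$ within distance $e^{-n^2}$ of $V$.*

*Proof.* Choose $A_0+s_0E\in V$ with $\|E\|_F=1$ and $|s_0|<\epsilon_0$. Write $\Phi z=g(z)E+\Phi'z$, where the range of $\Phi'$ is orthogonal to $E$. The functional $g$ has independent Gaussian coefficients of variance $1/n$, independent of $\Phi'$. Condition on $\Phi'$.

The variety $\{(s,z):A_0+sE+\Phi'z\in V\}$ has an irreducible component through $(s_0,0)$ of dimension at least $\kappa n+1$. Start Brownian motion $(s_t,z_t)$ on this component, independently of $g$, at a regular point with $|s|<\epsilon_0$ and $|z|\le\epsilon_0/n$.

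Every polynomial evaluated along this process is a time-changed planar Brownian motion, so it cannot reach zero from a nonzero value. Hence the process avoids the singular locus. Its covariance is at most the identity. For a small absolute constant $c_1$, it therefore stays in $|z|\le\epsilon$ until time $t_0=c_1\epsilon^2/n$, except with probability $e^{-cn}$.

For fixed $g$, the process $u_t=s_t-g(z_t)$ is also a time-changed planar Brownian motion. Its clock rate is at least the squared norm of $g$ on the part of the tangent space where $s=0$. This subspace has dimension at least $\kappa n$ and is independent of $g$. So, at each time, the rate is less than $\kappa/2$ with probability at most $e^{-cn}$. By Markov's inequality, the clock reaches $t_1=\kappa t_0/4$ by time $t_0$, except with probability $2e^{-cn}$.

Apply Markov's inequality once more, this time in $g$. Outside a set of $g$ of probability $e^{-c'n}$, we have $|u_0|\le2\epsilon_0$, and both properties of the path hold with conditional probability at least $1-e^{-c'n}$. Here $c'$ does not depend on $\epsilon_0$.

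A planar Brownian motion started in $|u|\le2\epsilon_0$ enters $|u|\le e^{-n^2}$ before time $t_1$ with probability at least $n^{-C}\exp(-C\epsilon_0^2/t_1)$. Indeed, first require $|u|\le\sqrt{t_1}/n$ at time $t_1/2$, and then use the hitting probability for an annulus. For small $\epsilon_0$ this lower bound exceeds $e^{-c'n}$.

Some path therefore has $|z_t|\le\epsilon$ and $|u_t|\le e^{-n^2}$. At that time $X(z_t)+u_tE\in V$. □

Fix $0<a<a'<1$ and $0<\kappa<1$. Choose polynomials $q_n$ of degree $\lfloor\Delta(a)n\rfloor$ whose zero counting measures, divided by $n$, tend to $\nu_a$. Put

$$\mathcal L_n=\{P\in\mathcal P:\ q_n\mid P,\ \deg P\le(1-\kappa)n\}.$$

**Lemma 6.4** (Clearing a Half-Plane). *There is an $\eta>0$ such that, eventually,*

$$|P(w)|\le e^{-\eta n}\|P\|_U|w|^n\qquad(P\in\mathcal L_n,\ \operatorname{Re}w\ge a').$$

*Proof.* Normalize $\|P\|_U=1$. For $|w|\ge1$ the maximum principle gives $|P(w)|\le|w|^{(1-\kappa)n}$, which settles the case $|w|\ge2$.

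Let $u$ be any subharmonic limit of functions $n^{-1}\log|P_n|$, with $P_n\in\mathcal L_n$ so normalized. Then $u\le U$, and the Riesz measure of $u$ dominates $\nu_a$. So $u-U_{\mu_a}$ is subharmonic in $\Lambda_a$ and nonpositive outside it. Hence $u\le\log|w|$ on $\{\operatorname{Re}w>a\}$.

This inequality is strict for large $w$, and thus on the whole half-plane by the strong maximum principle. Hartogs' lemma gives the claim on $\{\operatorname{Re}w\ge a',\ |w|\le2\}$. □

**Theorem 6.5** (Optimal Value). *Under Assumption 1.2, almost surely*

$$\min_{z\in\mathbf C^d}\alpha(X(z))\to a_\delta.$$

*Moreover, every sequence of global minimizers satisfies $|z_n|\to0$, and the eigenvalue distribution of $X(z_n)$ converges weakly to $\mu_{a_\delta}$.*

*Proof.* Take $a_\delta<a<a'<1$ and $\kappa>0$ with $\Delta(a)+3\kappa<\delta$. The variety

$$V=\{X:\chi_X-w^n\in\mathcal L_n\}$$

is defined by at most $d-\kappa n$ equations, and contains every nilpotent matrix. Take $\eta$ from Lemma 6.4, and choose $\epsilon$ with $\sqrt{1+\epsilon^2}<e^{\eta/2}$.

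By Lemmas 6.2 and 6.3, almost surely there are eventually a point $z$ with $|z|\le\epsilon$ and a matrix $X'\in V$ within $e^{-n^2}$ of $X(z)$. The matrix $X(z)/\rho(z)$ is typical, so (2.3) gives

$$\|\chi_{X'}-w^n\|_U\le e^{\eta n/2+o(n)},\qquad\|\chi_{X(z)}-\chi_{X'}\|_U\le e^{-n^2+O(n)}.$$

By Lemma 6.4, $|\chi_{X(z)}(w)-w^n|<|w|^n$ whenever $\operatorname{Re}w\ge a'$. Hence $\alpha(X(z))<a'$.

Let $a'$ decrease to $a_\delta$. The lower bound in Corollary 4.2 gives convergence of the optimal value, and forces $\rho(z_n)\to1$. The same corollary then gives the limiting distribution. □

By the circular law [13], for $0<b<1$ the matrix $A_0-bI$ has $(\Delta(b)/2+o(1))n$ eigenvalues in the right half-plane. Call a matrix *stable* if its spectral abscissa is negative.

**Corollary 6.6** (Stabilization Threshold). *Under Assumption 1.2, fix $0<b<1$, and let $k_n$ be the number of eigenvalues of $A_0-bI$ in the right half-plane. The following hold almost surely for all large $n$.*

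(i) *If $\lim d/k_n<2$, no matrix $A_0-bI+\Phi z$ is stable.*

(ii) *If $\lim d/k_n>2$, such a matrix is stable for some $z$ with $|z|=o(1)$.*

*Proof.* The limit equals $2\delta/\Delta(b)$, and $\Delta$ is strictly decreasing. Apply Theorem 6.5. □

## 7. Examples

**Example 7.1** (A Shifted Matrix). Since $\Delta(1/2)=2/3-\sqrt3/(2\pi)\approx0.391$, the matrix $A_0-\frac12I$ has about $0.196n$ unstable eigenvalues. Almost surely, for large $n$, $0.39n$ random complex parameters cannot stabilize it, while $0.40n$ can. In the second case the optimal matrix has $0.40n+o(n)$ active eigenvalues, in $o(n)$ Jordan blocks.

**Example 7.2** (Too Many Parameters). If $n\le d\le n^2$, a generic problem has no local minimizer, since Proposition 3.7(iii) would require more than $n$ active eigenvalues. So the range $\delta<1$ cannot be extended past $1$.

**Example 7.3** (Adapted Directions). The lower bound depends on the directions being random. If the $A_i$ are allowed to shift individual diagonal entries of the Schur form of $A_0$, one parameter per unstable eigenvalue suffices.

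Two natural problems remain open.

**Question 7.4.** What is the true order of the number of distinct active eigenvalues at the optimum?

**Question 7.5.** Do the same conclusions hold for real matrices and real parameters, or for static output feedback with random coefficients? Complex parameters are essential to our proofs of Proposition 3.7(iii) and of the results in Section 6.
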